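# WHEN POWELL DAMPING MEETS SEPARABLE DATA: STOCHASTIC MEMORYLESS BFGS KEEPS FOUR FIFTHS OF THE MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analyses of stochastic quasi-Newton methods under interpolation bound the training loss but do not identify the classifier that is learned. We study this question for SMBFGS, a damped memoryless BFGS method with a nonmonotone line search, on linearly separable data. Once the loss is small, damping removes the curvature from the update, which then only stretches the gradient along the previous step. For every batch size and parameter setting, almost every run that fits the data attains 4/5 of the maximum margin asymptotically, and this constant is optimal. The deficit can be caused entirely by easy samples whose gradients are negligible. We identify the limiting classifier for full batches and, under a mixing condition, for single samples. For every batch size of at least two, we construct a data set on which, with positive probability, the loss vanishes but the classifier has no limit.

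## 1 INTRODUCTION

Training a classifier on $M$ samples amounts to solving

$$\min_{x\in\mathbb R^d}F(x):=\frac1M\sum_{i=1}^M f_i(x).$$

In over-parameterized models many classifiers drive $F$ to zero, and the optimizer chooses among them. For linear models with the logistic loss, gradient descent chooses the one with maximum Euclidean margin (Soudry et al., 2018).

Anonymous (2027) proposed SMBFGS for over-parameterized learning. It builds an inverse-Hessian approximation $H_k$ from one same-batch curvature pair, and damps the pair whenever its curvature is below $1/4$. The accompanying theorem concerns the value of $F$ and assumes that a minimizer exists. On both CIFAR-100 tasks in that paper, however, SMBFGS has a lower training loss and a lower test accuracy than line-search SGD. This suggests a different question: *which classifier does SMBFGS select?*

The fixed damping threshold determines the answer. On separable data the cross-entropy has no minimizer, and its curvature vanishes with its value. Damping is therefore active at all late iterations, and

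$$H_k\approx I+3\,\frac{s_{k-1}s_{k-1}^\top}{\|s_{k-1}\|^2},\qquad s_{k-1}=x_k-x_{k-1}.$$

This matrix ignores the length of $s_{k-1}$. A batch of easy samples barely moves the iterate, yet it sets the preconditioner applied to the next batch. Our contributions describe the consequences for linear models.

- We prove that SMBFGS, whenever it fits the data, asymptotically attains $4/5$ of the maximum margin. The result covers binary and multiclass losses and all parameter values.
- We show that easy samples can steer the classifier to an explicit non-Euclidean solution. Hence $4/5$ is optimal for every fixed batch size.
- We characterize the limit at the two extreme batch sizes, and prove that a limit need not exist for any batch size $B\ge2$.

Section 2 discusses related work, and Section 3 describes the algorithm and its limiting recursion. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendix.

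## 2 RELATED WORKS

The closest results fall into three groups.

- **Damped and memoryless quasi-Newton methods.** Damping is due to Powell (1978), and Wang et al. (2017) applied it against the initial matrix of stochastic L-BFGS. Meng et al. (2020) proved linear rates under interpolation. The line search of SMBFGS follows Zhang & Hager (2004) and Galli et al. (2023). These analyses concern losses and gradients. Asl & Overton (2026) study a direction recursion of undamped memoryless BFGS on a nonsmooth function.
- **Fixed or convergent preconditioners.** The Euclidean bias of gradient descent survives mini-batching and momentum (Nacson et al., 2019; Wang et al., 2022). A fixed preconditioner yields the maximum margin in its own norm (Gunasekar et al., 2018; Vaswani et al., 2020). The same holds for the limiting preconditioner of AdaGrad (Qian & Qian, 2019). The matrices of mini-batch SMBFGS generally do not converge, so these results do not apply.
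- **Dependence on batches and schedules.** Baek et al. (2025) characterize a proxy for per-sample Adam by a data-dependent Mahalanobis margin, assuming that its iterates and updates converge in direction. This is the nearest precedent for Theorem 4.3(b). Li et al. (2026) analyze mini-batch steepest descent, and Gronich & Vardi (2026) show that the bias of Adam depends on its schedule.

We know of no earlier margin guarantee for a stochastic BFGS method. Our results apply to the algorithm itself and do not assume directional convergence.

Several tools are borrowed. Comparing $\log(1/F)$ with path length follows Telgarsky (2013) and Gunasekar et al. (2018), and $4/5$ is the Kantorovich constant for condition number four. Frozen chains and Poisson equations are standard in stochastic approximation (Benveniste et al., 1990). The spiral behind Theorem 4.4 is inspired by the fictitious-play cycle of Shapley (1964).

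## 3 METHODS

### 3.1 PRELIMINARIES ON SMBFGS

Write $f_S=|S|^{-1}\sum_{i\in S}f_i$. Iteration $k$ draws a batch $B_k$ and sets

$$g_k=\nabla f_{B_k}(x_k),\qquad d_k=-H_kg_k,\qquad s_k=\eta_kd_k,\qquad x_{k+1}=x_k+s_k,$$

with $H_0=I$. Let $y_k=\nabla f_{B_k}(x_{k+1})-g_k$ and $\bar y_k=\theta_ky_k+(1-\theta_k)s_k$. Here $\theta_k=0.75\|s_k\|^2/(\|s_k\|^2-s_k^\top y_k)$ if $s_k^\top y_k<0.25\|s_k\|^2$, and $\theta_k=1$ otherwise. With $\rho_k=1/s_k^\top\bar y_k$,

$$H_{k+1}=(I-\rho_ks_k\bar y_k^\top)(I-\rho_k\bar y_ks_k^\top)+\rho_ks_ks_k^\top.\tag{1}$$

The step size is

$$\eta_k=\min\Big\{\frac{f_{B_k}(x_k)}{c_p\|g_k\|^2},\ \eta_{\max}\Big\}\,\delta^{r_k+\ell_k},$$

where $\ell_k\ge0$ is the least integer for which $f_{B_k}(x_k+\eta_kd_k)\le C_k+c\eta_kg_k^\top d_k$. Starting from $r_0=Q_0=0$,

$$C_k=\max\Big\{\frac{\xi Q_kC_{k-1}+f_{B_k}(x_k)}{\xi Q_k+1},\,f_{B_k}(x_k)\Big\},\quad Q_{k+1}=\xi Q_k+1,\quad r_{k+1}=\max\{r_k+\ell_k-1,0\}.$$

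The point $x_0$ and the parameters $\eta_{\max}>0$, $c,c_p,\delta\in(0,1)$ and $\xi\in[0,1]$ are arbitrary throughout.

### 3.2 THE CURVATURE-FREE RECURSION

Let $\Pi[v]=vv^\top/\|v\|^2$ and $U_k=\Pi[s_{k-1}]$. Matrix norms are operator norms. If $y_k=0$, then $\bar y_k=s_k/4$, and equation 1 gives $H_{k+1}=I+3U_{k+1}$. In this limit, a gradient $a$ updates the projector by

$$T_aU:=\Pi[(I+3U)a].$$

This map depends only on the line spanned by $a$. The *frozen chain* at $x$ is $\hat U_0=U$, $\hat U_{j+1}=T_{\nabla f_{S_j}(x)}\hat U_j$, where the $S_j$ are independent batches. Its mean preconditioner over $N$ steps is

$$P^N(x,U):=I+\frac3N\sum_{j=0}^{N-1}\mathbb E\,\hat U_j,\qquad I\preceq P^N(x,U)\preceq4I.\tag{2}$$

## 4 CONVERGENCE ANALYSIS

Let $\mathcal F_k$ be generated by $B_0,\dots,B_{k-1}$. We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $F_k=F(x_k)$.

### 4.1 BASIC ASSUMPTIONS

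**Assumption 4.1 (Linear cross-entropy).** Each loss is $f_i(x)=\log\big(1+\sum_{a\in\mathcal A_i}e^{-a^\top x}\big)$ for a finite nonempty set $\mathcal A_i\subset\mathbb R^d$.

This includes softmax regression. In the *binary* case, $\mathcal A_i=\{a_i\}$, where $a_i$ is the feature vector multiplied by its label. Put $\mathcal A=\bigcup_i\mathcal A_i$ and $m(x)=\min_{a\in\mathcal A}a^\top x$.

**Assumption 4.2 (Separability).** The maximum margin $\gamma:=\max_{\|w\|=1}m(w)$ is positive.

**Assumption 4.3 (Sampling).** The batches are independent uniform subsets of size $B$.

These assumptions hold in all statements below. For $P\succ0$, define

$$\|w\|_{P^{-1}}^2=w^\top P^{-1}w,\qquad w_P=\operatorname{argmin}\{\|w\|_{P^{-1}}:m(w)\ge1\}.$$

Thus $w_I$ is the hard-margin SVM, and $\|w_I\|=1/\gamma$. We describe the runs that fit the data, which form the event $\mathcal E=\{\inf_kF_k=0\}$.

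**Proposition 4.1 (Fitting the data).** *There is a constant $K$, independent of $x_0$, such that $\mathbb P(\mathcal E)\ge1-KF(x_0)$. Moreover, $\mathbb P(\mathcal E)=1$ if $B=M$, or if $\eta_{\max}$ is below a positive threshold depending only on the data, $c$ and $c_p$.*

### 4.2 CONVERGENCE PROPERTIES

In almost-sure statements, implied constants may depend on the run.

**Theorem 4.1 (Four fifths of the margin).** *Almost surely on $\mathcal E$, we have $\eta_k=\eta_{\max}$ for all large $k$,*

$$H_k=I+3U_k+O(1/k),\qquad F_k=\Theta(1/k),\qquad m(x_k)=\log k+O(1),$$

*and*

$$\frac{m(x_k)}{\|x_k\|}\ge\frac45\,\gamma-O\Big(\frac1{\log k}\Big).$$

Samples strictly beyond the margin do not affect the SVM. They can nevertheless decide where SMBFGS goes.

**Theorem 4.2 (Steering by easy samples).** *Take a data set of size $M_0$ and a vector $b$ with $b^\top w_I>1$, and let $P=I+3\Pi[b]$. Append $M-M_0$ samples with $\mathcal A_i=\{b\}$. This changes neither $w_I$ nor $w_P$. If $\kappa:=12BM_0/M<1$, then almost surely on $\mathcal E$,*

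$$\limsup_{k\to\infty}\Big\|\frac{x_k}{\log k}-w_P\Big\|_{P^{-1}}\le\frac{\kappa}{\sqrt{1-\kappa^2}}\,\|w_P\|_{P^{-1}}.$$

The bound does not depend on $\|b\|$. For large $M$, the gradients of the added samples can therefore decay faster than any prescribed power of $k$ without weakening the effect. Section 5 uses this theorem to show that $4/5$ is optimal.

**Theorem 4.3 (Extreme batch sizes).**

*(a) If $B=M$, then $x_k/\log k\to w_I$.*

*(b) Let $B=1$ in the binary case. Suppose that the chain $U\mapsto T_{a_i}U$, with $i$ uniform, has a unique stationary law $\pi$. Then almost surely on $\mathcal E$,*

$$\frac{x_k}{\log k}\to w_P,\qquad P=I+3\int U\,d\pi(U).$$

*Uniqueness holds if all pairwise cosines between the $a_i$ exceed $1/\sqrt{15}$. It also holds if the two largest eigenvalues of $\frac1M\sum_i\Pi[a_i]$ sum to less than $1/9$.*

In (b), the metric depends on the directions of all samples and on no algorithmic parameter. In larger batches, the hardest members determine the gradient direction. The metric then depends on the current classifier, and this feedback can prevent convergence.

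**Theorem 4.4 (No limiting classifier).** *For every $B\ge2$ there is a separable binary data set in $\mathbb R^3$, with four distinct samples, that has the following property. For every $x_0$ and every parameter setting, with positive probability $F_k\to0$ and $x_k/\|x_k\|$ does not converge. This probability tends to one as $x_0$ goes to infinity along a suitable ray.*

## 5 WORKED EXAMPLES

**Optimality of 4/5.** Take one sample $a=(1,0)$ and $M-1$ copies of $b=\lambda(1,2)$, where $\lambda>1$. Then $w_I=(1,0)$ and $\gamma=1$. For $P=I+3\Pi[b]$,

$$Pa=\Big(\frac85,\frac65\Big),\qquad w_P=\frac{Pa}{a^\top Pa}=\Big(1,\frac34\Big),\qquad\frac{m(w_P)}{\|w_P\|}=\frac45.$$

By Theorem 4.2, $\limsup_k m(x_k)/\|x_k\|\le4/5+O(B/M)$ almost surely on $\mathcal E$. Remark A.1 shows that $\mathbb P(\mathcal E)>0$ here. Letting $M\to\infty$, the constant in Theorem 4.1 cannot be improved for any batch size or parameter setting.

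**Two samples already suffice to miss the SVM.** Keep one copy of each vector and let $B=1$. Their cosine is $1/\sqrt5$, so Theorem 4.3(b) applies. The arc between $a$ and $b$ is invariant and hence carries $\pi$, which is not the point mass at $\Pi[a]$. Thus $P_{21}>0$. The limit is $(1,P_{21}/P_{11})\neq w_I$, and it is the same for every $\lambda>1$.

## 6 CONCLUSION

On separable data, damping against the identity turns memoryless BFGS into a curvature-free method. Its worst-case margin is exactly four fifths of the optimum, easy samples can steer it, and it may have no limit.

The results are asymptotic and concern linear models, so they do not by themselves explain the CIFAR-100 observations. The oscillation in Theorem 4.4 is small and very slow. We leave open whether $\mathbb P(\mathcal E)=1$ for all parameters, and whether a limit always exists when $B=1$.

## A APPENDIX

### A.1 THE LOW-LOSS REGIME

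Here $K$ denotes constants that depend only on the data and the parameters. Let $R=\max_{a\in\mathcal A}\|a\|$. Differentiation gives

$$-\nabla f_S=\frac1{|S|}\sum_{i\in S}\sum_{a\in\mathcal A_i}e^{-a^\top x-f_i(x)}a=\omega_S\,p_S,\qquad\omega_S:=\frac1{|S|}\sum_{i\in S}(1-e^{-f_i}),$$

where $p_S\in\operatorname{conv}\mathcal A$. We omit $S$ for the full data set. Then

$$\gamma\le\|p_S\|\le R,\quad\omega_S\le\min\{f_S,1\},\quad f_S\le MF,\quad\omega_S\le M\omega,\quad0\preceq\nabla^2f_S\preceq R^2\omega_SI.$$

In particular, $\log f_S$ is $R$-Lipschitz. Each weight $e^{-a^\top x-f_i(x)}$ has a $2R$-Lipschitz logarithm, so $\log\omega_S$ and $p_S$ are Lipschitz too. When $F\le1$, we have $\omega=F+O(F^2)$ and $\log(1/F)=m(x)+O(1)$.

Damping ensures $s_k^\top\bar y_k\ge\|s_k\|^2/4$ and $\|\bar y_k\|\le\max\{1,R^2\}\|s_k\|$. Equation 1 is a continuous, positive definite function of $(s_k,\bar y_k)/\|s_k\|$. By compactness, $h^{-1}I\preceq H_k\preceq hI$ for some $h=h(R)$. Two facts about the line search follow.

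- **(L1)** The Polyak ratio is at least $1/(c_pR^2\omega_{B_k})$.
- **(L2)** If $\nabla^2f_{B_k}\preceq\Lambda I$ on the trial segment, a trial step $\eta\le2(1-c)/(h\Lambda)$ is accepted. This uses Taylor's formula, $-g_k^\top d_k\ge\|d_k\|^2/h$ and $C_k\ge f_{B_k}(x_k)$.

Put $p_k=p(x_k)$ and $\alpha_k=\eta_{\max}\omega(x_k)$.

**Lemma A.1 (Loss of curvature).** *There is $\varepsilon_0\in(0,M^{-1}\log2]$ such that $F_k\le\varepsilon_0$ implies the following, whichever batch is drawn.*

*(a) $\eta_k=\eta_{\max}\delta^{r_k}$, $r_{k+1}=\max\{r_k-1,0\}$, and $\|s_k\|\le K\delta^{r_k}F_k\le1/R$.*

*(b) $\|H_{k+1}-I-3U_{k+1}\|\le KF_{k+1}$.*

*(c) $F_{k+1}/F_k=1-p_k^\top s_k+O(F_k^2)$. If $r_k=0$, then $\mathbb E_ks_k=\alpha_kH_kp_k$ and $\mathbb E_kF_{k+1}\le F_k-F_k^2/K$.*

*Proof.* Every trial step has length at most $\eta_{\max}\delta^{r_k}hRMF_k$, which is at most $1/R$ for small $\varepsilon_0$. On the trial segment, all batch losses are then at most $eMF_k$, so all batch Hessians are $O(F_k)$. For small $\varepsilon_0$, (L1) makes the cap active and (L2) accepts the first trial. This proves (a).

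Next, $\|y_k\|=O(F_k\|s_k\|)$. Hence damping is active, $\theta_k=3/4+O(F_k)$, and $\bar y_k=s_k/4+O(F_k\|s_k\|)$. Substitution in equation 1 gives (b), since $F_k\le eF_{k+1}$.

The expansion in (c) is Taylor's formula. If $r_k=0$, neither $\eta_k$ nor $H_k$ depends on $B_k$, which gives $\mathbb E_ks_k$. The last claim follows from $p_k^\top H_kp_k\ge\gamma^2/h$. □

Call a time $\tau\ge1$ *$\varepsilon$-settled* if $r_\tau=0$, $F_{\tau-1}\le\varepsilon_0$ and $F_\tau\le\varepsilon\le\varepsilon_0$. If $F_j\le\varepsilon/2$ and $\varepsilon$ is small, then $j+r_j+1$ is $\varepsilon$-settled. Indeed, by (a) and induction, the intervening steps have total length at most $K\varepsilon/(1-\delta)\le(\log2)/R$, so the loss at most doubles.

The next result replaces the random matrices $H_k$ by the averages in equation 2.

**Proposition A.1 (Averaging).** *Fix $N$ and let $P_k=P^N(x_k,U_k)$. There is a constant $D_N$, depending only on $N$, the data and the parameters, with the following property. Given any history for which $\tau$ is $\varepsilon$-settled, with probability at least $1-D_N\varepsilon$ we have $F_n\to0$ and, for all $n\ge\tau$, $F_n\le\varepsilon_0$ and*

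$$\Big\|x_n-x_\tau-\sum_{k=\tau}^{n-1}\alpha_kP_kp_k\Big\|\le D_N,\qquad\Big|\log\frac{F_\tau}{F_n}-\sum_{k=\tau}^{n-1}\alpha_kp_k^\top P_kp_k\Big|\le D_N.\tag{3}$$

*Proof.* Constants in this proof may depend on $N$. Let $\tau'$ be the first $k\ge\tau$ with $F_k>\varepsilon_0$. By Lemma A.1, $F_{n\wedge\tau'}+K^{-1}\sum_{\tau\le k<n\wedge\tau'}F_k^2$ is a nonnegative supermartingale. Therefore

$$\mathbb P(\tau'<\infty)\le\varepsilon/\varepsilon_0,\qquad\mathbb E\sum_{\tau\le k<\tau'}F_k^2\le K\varepsilon.\tag{4}$$

Let $\zeta_k$ be either a fixed coordinate vector or $p_k$, and define the linear functional $L_k(U)=\alpha_k\zeta_k^\top Up_k$. For $0\le j<N$, let $\hat U_{k,j}$ be step $j$ of the frozen chain at $x_k$, started from $U_k$ and driven by $B_k,\dots,B_{k+j-1}$. Consider the sequences

$$\mathbf 1_{k<\tau'}\,\zeta_k^\top(s_k-\mathbb E_ks_k),\qquad\mathbf 1_{k<\tau'}\,L_k(\hat U_{k,j}-\mathbb E_k\hat U_{k,j}).\tag{5}$$

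Each term is $\mathcal F_{k+N}$-measurable, has $\mathbb E_k$-mean zero, and is $O(F_k\mathbf 1_{k<\tau'})$. Along each residue class modulo $N$, the terms are thus martingale differences. We apply equation 4, Markov's inequality and Doob's maximal inequality. With probability $1-O(\varepsilon)$, we obtain $\tau'=\infty$, $\sum_{k\ge\tau}F_k^2\le1$, and the bound $N$ on all partial sums of the sequences in equation 5.

Work on this event. Write $\approx$ between two sequences if the partial sums of their difference are bounded by a deterministic constant. Lemma A.1 gives

$$\zeta_k^\top s_k\approx\alpha_k\zeta_k^\top H_kp_k\approx\alpha_k\zeta_k^\top p_k+3L_k(U_k).$$

For $j<N$ we have $\|x_{k+j}-x_k\|=O(F_k)$, and hence $\|L_{k+j}-L_k\|=O(F_k^2)$. Lemma A.1(b) gives $U_{k+1}=T_{p_{B_k}(x_k)}U_k+O(F_k)$. The map $(a,U)\mapsto T_aU$ is Lipschitz for $a\in\operatorname{conv}\mathcal A$, so induction on $j$ gives $U_{k+j}=\hat U_{k,j}+O(F_k)$. Consequently,

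$$L_k(U_k)\approx L_{k+j}(U_{k+j})\approx L_k(U_{k+j})\approx L_k(\hat U_{k,j})\approx L_k(\mathbb E_k\hat U_{k,j}),$$

where the first relation is an index shift. Averaging over $j<N$ yields $\zeta_k^\top s_k\approx\alpha_k\zeta_k^\top P_kp_k$.

Coordinate vectors give the first bound in equation 3. The choice $\zeta_k=p_k$ gives the second, because $\log(F_k/F_{k+1})=p_k^\top s_k+O(F_k^2)$. □

On $\mathcal E$, an $\varepsilon$-settled time exists for every small $\varepsilon$. Apply the proposition at the first such time and let $\varepsilon\to0$. Almost surely on $\mathcal E$, we get $F_n\to0$ and, for every $N$,

$$x_n=\sum_{1\le k<n}\alpha_kP_kp_k+O(1),\qquad m(x_n)=\sum_{1\le k<n}\alpha_kp_k^\top P_kp_k+O(1).\tag{6}$$

*Proof of Proposition 4.1.* If $F_0$ is small, time 1 is $2F_0$-settled. Proposition A.1 then gives the first claim, after enlarging $K$.

Suppose that $\eta_{\max}\le\min\{1/(c_pR^2),\,2(1-c)/(hR^2),\,\gamma^2/(h^3R^4M^2)\}$. By (L1) and (L2), $\eta_k=\eta_{\max}$ for all $k$. The descent lemma gives

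$$\mathbb E_kF_{k+1}\le F_k-\frac{\eta_{\max}\gamma^2}{2h}\,\omega(x_k)^2.$$

Thus $\omega(x_k)\to0$, and hence $F_k\to0$, almost surely.

For $B=M$ we use the argument of Zhang & Hager (2004). Choose an integer $j^*\ge0$ with $\eta_{\max}\delta^{j^*}\le2(1-c)/(hR^2)$. By (L2) and induction, $r_k+\ell_k\le j^*$. Together with (L1), this bounds $\eta_k$ below, so $F_{k+1}\le C_k-\|g_k\|^2/K$. The maximum defining $C_{k+1}$ is then attained by the average. Since $Q_{k+2}\le k+2$,

$$C_{k+1}\le C_k-\frac{\|g_k\|^2}{K(k+2)}.$$

As $C_k\ge0$, we obtain $\liminf\|g_k\|=0$. Finally, $\|g_k\|\ge\gamma\,\omega(x_k)$. □

### A.2 CONVERGENCE PROOFS

We first record the geometry of $T_a$. Identify projectors with lines and give them the angle metric. If $\phi\in[0,\pi/2]$ is the angle between $U$ and $\Pi[a]$, then $\|U-\Pi[a]\|=\sin\phi$.

**Lemma A.2 (Direction map).** *Let $a,u$ be unit vectors and $U=uu^\top$.*

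*(a) $\|T_aU-\Pi[a]\|\le\frac34\|U-\Pi[a]\|$.*

*(b) $\|DT_a(U)\|\le\max\big\{\frac34,\big|1-\frac4{1+15\cos^2\phi}\big|\big\}$, and $T_a^j$ is $4(3/4)^j$-Lipschitz.*

*(c) $\|DT_a(U)\zeta\|^2\le9\big((a^\top u)^2+(a^\top\zeta)^2\big)$ for unit vectors $\zeta\perp u$.*

*Proof.* Choose the sign of $u$ so that $a^\top u=\cos\phi$. The vector $v=a+3(a^\top u)u$ has $\|v\|^2=1+15\cos^2\phi$. It lies in the plane of $a$ and $u$, at angle $\phi'=\phi-\arctan(\frac14\tan\phi)$ from $a$. Hence

$$\frac{\sin\phi'}{\sin\phi}=\frac{3\cos\phi}{\|v\|}\le\frac34,\qquad\frac{d\phi'}{d\phi}=1-\frac4{1+15\cos^2\phi}.$$

These are the tangential and radial derivatives in polar coordinates around $a$. This proves (a) and the first part of (b).

The bound in (b) is at most 3 everywhere. It equals $3/4$ on the image of $T_a$, where $\cos^2\phi\ge7/16$. The chain rule gives the Lipschitz constant.

For (c), the derivative of $v$ is $3(a^\top\zeta)u+3(a^\top u)\zeta$, and $\|v\|\ge1$. □

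Suppose that the batch gradient at $x$ is parallel to a fixed vector $v$ with probability at least $1-q$. By (a), $\mathbb E\|\hat U_{j+1}-\Pi[v]\|\le\frac34\mathbb E\|\hat U_j-\Pi[v]\|+q$. Therefore

$$\frac1N\sum_{j<N}\mathbb E\|\hat U_j-\Pi[v]\|\le4q+\frac4N.\tag{7}$$

**Lemma A.3 (Comparison with a fixed metric).** *Let $P\succ0$ and $0\le\kappa<1$. Suppose that, for some $N$, $\|(P_k-P)p_k\|_{P^{-1}}\le\kappa\|Pp_k\|_{P^{-1}}$ for all $k\ge1$. Then almost surely on $\mathcal E$,*

$$\sqrt{1-\kappa^2}\,\|x_n\|_{P^{-1}}\le\|w_P\|_{P^{-1}}\,m(x_n)+O(1),\qquad\limsup_n\Big\|\frac{x_n}{m(x_n)}-w_P\Big\|_{P^{-1}}\le\frac{\kappa\|w_P\|_{P^{-1}}}{\sqrt{1-\kappa^2}}.$$

*The hypothesis holds, in particular, if $P\succeq I$ and $\|P_k-P\|\le\kappa$.*

*Proof.* Use the inner product $\langle u,v\rangle=u^\top P^{-1}v$ and its norm. The angle between $P_kp_k$ and $Pp_k$ is at most $\arcsin\kappa$. Also $\langle Pp_k,w_P\rangle=p_k^\top w_P\ge1$. Thus

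$$p_k^\top P_kp_k=\langle Pp_k,P_kp_k\rangle\ge\sqrt{1-\kappa^2}\,\frac{\|P_kp_k\|}{\|w_P\|}.$$

Multiply by $\alpha_k$, sum, and use equation 6 to get the first claim.

The point $w_P$ is the projection of the origin onto the convex set $\{m\ge1\}$. Hence $\|w-w_P\|^2\le\|w\|^2-\|w_P\|^2$ on that set. Taking $w=x_n/m(x_n)$, with $m(x_n)\to\infty$, gives the second claim. □

*Proof of Theorem 4.1.* Almost surely on $\mathcal E$, $F_k\to0$. So $r_k=0$ and $\eta_k=\eta_{\max}$ eventually. By Lemma A.1(c),

$$\frac1{F_{k+1}}-\frac1{F_k}=\frac{p_k^\top s_k}{F_k}+O(F_k).$$

On the $\mathcal F_k$-measurable event $\{F_k\le\varepsilon_0,\ r_k=0\}$, the first term is bounded and has conditional mean in $[1/K,K]$. The strong law for bounded martingale differences gives $F_k=\Theta(1/k)$. The claims on $H_k$ and $m(x_k)$ follow.

By equation 2, $\|P_k-\frac52I\|\le\frac32$. Lemma A.3 with $P=\frac52I$ and $\kappa=\frac35$ gives $\frac45\|x_k\|\le m(x_k)/\gamma+O(1)$. Divide by $\|x_k\|\ge m(x_k)/\gamma$. □

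*Proof of Theorem 4.2.* Let $v=b/\|b\|$, so that $P^{-1}=I-\frac34vv^\top$. For the original data, put $t_I=v^\top w_I>0$ and $t_P=v^\top w_P$. The optimality conditions are $w_I^\top(w_P-w_I)\ge0$ and $(P^{-1}w_P)^\top(w_I-w_P)\ge0$. Adding them gives

$$(t_P-t_I)^2\le\|w_P-w_I\|^2\le\tfrac34t_P(t_P-t_I).$$

This forces $t_I\le t_P\le4t_I$. Both solutions therefore satisfy the added constraint, and neither changes.

A batch contains an original sample with probability at most $BM_0/M$. Equation 7 gives $\|P_k-P\|\le\kappa+12/N$. Apply Lemma A.3 and let $N\to\infty$. □

*Proof of Theorem 4.3.* (a) The event $\mathcal E$ holds by Proposition 4.1. Equation 7 with $v=p_k$ and $q=0$ gives $\|P_kp_k-4p_k\|\le12\|p_k\|/N$. Apply Lemma A.3 with $P=4I$ and let $N\to\infty$.

(b) The frozen chain does not depend on $x$, and it is a Feller chain on a compact space. Consider its laws averaged over $N\to\infty$ steps, from arbitrary starting points. Every weak limit is stationary and hence equals $\pi$. Thus $\sup_U\|P^N(x,U)-P\|\to0$, and Lemma A.3 gives the limit.

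For the first uniqueness criterion, let $\hat a_i=a_i/\|a_i\|$ and choose $1/\sqrt{15}<c_0<\min_{i,j}\hat a_i^\top\hat a_j$. The set

$$\mathcal D=\{u:\|u\|=1,\ \hat a_i^\top u\ge c_0\text{ for all }i\}$$

is spherically convex and contains each $\hat a_i$ in its interior. It is invariant, because $\hat a_i+3(\hat a_i^\top u)u$ is a positive combination of its points. By Lemma A.2(b), all the maps contract $\mathcal D$ uniformly. By Lemma A.2(a), a long enough repetition of one sample sends every line into $\mathcal D$. The distance between two chains driven by the same samples therefore tends to zero almost surely, which implies uniqueness.

For the second criterion, let $\lambda_1,\lambda_2$ be the two largest eigenvalues. By Lemma A.2(c), one step multiplies the expected length of any curve by at most $3\sqrt{\lambda_1+\lambda_2}<1$. The same coupling gives uniqueness. □

**Remark A.1 (Repeating a batch).** If one batch $S$ is drawn at every iteration, the run is the full-batch run on $S$. By Theorem 4.3(a), $x_k/\log k$ tends to the SVM of $S$. If that vector separates the whole data set, then for every $\varepsilon$ all late times are $\varepsilon$-settled. Every finite prefix of this run has positive probability, so Proposition A.1 gives $\mathbb P(\mathcal E)>0$. In Section 5, let $S$ consist of copies of $b$.

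**Remark A.2 (Longer memory).** With $L$ damped pairs, the curvature-free matrix is $H=4I-3J^\top J$, where $J=(I-U_{k-L+1})\cdots(I-U_k)$. It satisfies $I\preceq H\preceq4I$. It also satisfies $\|4a-Ha\|\le3\|(I-U_k)a\|$, which gives Lemma A.2(a), and $\|H-I-3\Pi[b]\|\le6\sum_{j<L}\|U_{k-j}-\Pi[b]\|$. Take the last $L$ projectors as the state of the frozen chain, and require $L$ low-loss steps before a settled time. The same proofs then give Theorem 4.1 with this matrix, and Theorem 4.2 with $24L$ in place of 12.

### A.3 NONCONVERGENCE PROOF

We construct data on which two linear functions of $x_k$ follow an expanding spiral. For $z=(z^1,z^2)$, let $|z|_\diamond=|z^1|+2|z^2|$.

**Lemma A.4 (Robust spiral).** *For every $\Psi\ge2$ there is $\kappa\in(0,1)$ with the following property. Let $D>0$, $\alpha_k\in(0,D]$ and $\sum_k\alpha_k=\infty$. Suppose that, for all $n$ and $k$,*

$$\Big\|z_n-z_0-\sum_{k<n}\alpha_ku_k\Big\|\le D,\qquad\|u_k-(\varsigma_k+\psi_k,\ \varsigma_k)\|\le\kappa,$$

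*where $|\varsigma_k|\le1$ and $|\psi_k|\le\Psi$. Suppose also that $\varsigma_k=\operatorname{sgn}z_k^1$ if $|z_k^1|\ge D$, and $\psi_k=-2\operatorname{sgn}z_k^2$ if $|z_k^2|\ge D$. If $|z_0|_\diamond\ge D/\kappa$, then $z_n^1/\sum_{k<n}\alpha_k$ has a positive upper limit and a negative lower limit.*

*Proof.* Consider a Lipschitz curve with $\dot z=(\varsigma+\psi,\varsigma)$ almost everywhere, where $|\varsigma|\le1$, $\varsigma=\operatorname{sgn}z^1$ when $z^1\ne0$, and $\psi=-2\operatorname{sgn}z^2$ when $z^2\ne0$. Its velocities in the four open quadrants are $(-1,1)$, $(-3,-1)$, $(1,-1)$ and $(3,1)$. It crosses each half-axis instantly, because $\dot z^2=\operatorname{sgn}z^1$ when $z^1\neq0$, and $-\dot z^1\operatorname{sgn}z^2\ge1$ when $z^2\neq0$.

Away from the origin, $|z|_\diamond$ thus grows at unit rate, and the curve follows a scaled copy of the spiral

$$(1,0)\to(0,1)\to(-3,0)\to(0,-3)\to(9,0)\to\cdots.$$

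If $|z(0)|_\diamond=1$, it makes a full turn during $[0,8]$. So $z^1$ takes a value at least $1$ and a value at most $-1$, and $|z(8)|_\diamond=9$.

Now suppose $\varrho=|z_k|_\diamond\ge D/\kappa$, and let $k'$ be the first index with $\sum_{k\le j<k'}\alpha_j\ge8\varrho$. We claim that, for small $\kappa$, $|z_{k'}|_\diamond\ge8\varrho$, and that $z_j^1$ both exceeds $\varrho/2$ and falls below $-\varrho/2$ on $[k,k']$.

If not, take counterexamples with $\kappa\to0$. Give step $j$ the duration $\alpha_j$, and divide space and time by $\varrho$. The resulting paths are within $O(\kappa)$ of uniformly Lipschitz ones. Along a subsequence they converge uniformly, while $\varsigma$ and $\psi$ converge weak-$*$. The limit is a curve of the kind just described, which is a contradiction.

Iterating the claim gives stages with $\varrho_{l+1}\ge8\varrho_l$. Stage $l$ lasts at most $9\varrho_l$, so it ends by total time $11\varrho_l$. The upper and lower limits are therefore at least $1/22$ and at most $-1/22$. □

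*Proof of Theorem 4.4.* Let $e_0,e_1,e_2$ be the standard basis. We use three parameters $\nu,t,\mu\in(0,1]$, chosen small in that order. In this proof, $O(\cdot)$ has absolute constants, and $O_*(\cdot)$ may depend on $B$, $\nu$ and $t$. Put

$$\beta=2\sqrt{1+\nu},\qquad a_\star=(1,\beta,1),\qquad U_\star=\Pi[e_0],\qquad V=(I+3U_\star)a_\star=(4,\beta,1).$$

*Step 1: response to a rare batch.* Define

$$\chi(U)=3\sum_{j\ge0}(T_{e_0}^jU-U_\star)a_\star,\qquad\Phi(a)=\chi(T_aU_\star).$$

By Lemma A.2, $\chi$ is bounded and Lipschitz with absolute constants, and $\chi(U_\star)=\Phi(e_0)=0$. Suppose that, for a random batch $S$, the vector $p_S=p_S(x)$ is parallel to $e_0$ except with probability $q$. We have

$$3(U-U_\star)a_\star=\big[\chi(U)-\mathbb E\chi(T_{p_S}U)\big]+\mathbb E\big[\chi(T_{p_S}U)-\chi(T_{e_0}U)\big].$$

The last expectation equals $\mathbb E\Phi(p_S)+O(q\|U-U_\star\|)$. Average this identity along the frozen chain. The first bracket telescopes, and equation 7 bounds the error. Hence

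$$P^N(x,U)a_\star=V+\mathbb E\Phi(p_S(x))+O(q^2+1/N).\tag{8}$$

We need two values of $\Phi$:

$$\Phi(e_2)=3(-1,0,1),\qquad\Phi(e_0+te_1)=3t(\beta,1,0)+O(t^2).\tag{9}$$

The first follows from $T_{e_2}U_\star=\Pi[e_2]$ and $T_{e_0}\Pi[e_2]=U_\star$. For the second, the successive states are $\Pi[e_0+t_je_1]$, with $t_0=t/4$ and $t_{j+1}=3t_j/(4+t_j^2)$. Each contributes $3t_j(\beta,1,0)+O(t_j^2)$, and $\sum_jt_j=t+O(t^3)$.

*Step 2: the data.* Let $v_0=e_0$, $v_1=e_0+te_1$ and $v_2=e_2$. Define

$$q_1=\frac{\mu}{3t},\qquad q_2=\frac{8\nu\mu}{3\beta},\qquad V_\star=V+\frac12\sum_{i=1}^2q_i\Phi(v_i),\qquad b_i=\frac{100\,v_i}{v_i^\top V_\star}\quad(i=0,1,2).$$

Set $M=N=\lceil B\mu^{-2}\rceil$. The data set contains one copy of $a_\star$ and $\lceil q_iM/B\rceil$ copies of $b_i$ for $i=1,2$. All remaining samples equal $b_0$. Since $V_\star=V+O(\mu)$ and $\beta^2\le8$, for small $\mu$ we have

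$$(b_i-a_\star)^\top V\ge80,\qquad(b_i-a_\star)^\top a_\star\ge10\qquad(i=0,1,2).\tag{10}$$

For $i=1,2$, a batch consists of one $b_i$ and $B-1$ copies of $b_0$ with probability $q_i+O_*(\mu^2)$. All other batches that are not purely $b_0$ have total probability $O_*(\mu^2)$.

The gradient of such a batch of type $i$ is parallel to $(1-\sigma_i)e_0+\sigma_iv_i$. Since $B\ge2$, the odds $\sigma_i/(1-\sigma_i)$ are a positive constant times $(1+e^{b_0^\top x})/(1+e^{b_i^\top x})$. Whenever $\|p_k-a_\star\|\le\mu^2$, equation 8 gives

$$P_kp_k=V_\star+\sum_{i=1}^2q_i\Big[\Phi\big((1-\sigma_i)e_0+\sigma_iv_i\big)-\tfrac12\Phi(v_i)\Big]+O_*(\mu^2),\tag{11}$$

where $\sigma_i=\sigma_i(x_k)$.

*Step 3: spiral coordinates.* For $i=1,2$, let $n_i=e_i-(e_i^\top V_\star/e_0^\top V_\star)e_0$. Then $n_i\perp V_\star$, and

$$n_1=(-\beta/4,1,0)+O(\mu),\qquad n_2=(-1/4,0,1)+O(\mu).$$

The vector $b_i-b_0$ lies in the span of $e_0$ and $e_i$, is orthogonal to $V_\star$, and has a positive $e_i$-coordinate. It is therefore a positive multiple of $n_i$. Define the linear map

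$$z(x)=\Big(\frac{2\,n_1^\top x}{\nu\mu},\ \frac{8\,n_2^\top x}{\beta\mu}\Big).$$

On $\{m(x)\ge0\}$, the difference $1-2\sigma_i(x)-\operatorname{sgn}z^i(x)$ tends to zero uniformly as $|z^i(x)|\to\infty$.

By equation 9, the term $i=1$ in equation 11 is $\mu(\sigma_1-\frac12)(\beta,1,0)+O(\mu t)$. The term $i=2$ is $O(\nu\mu)$. Using $1-\beta^2/4=-\nu$, we find

$$z(P_kp_k)=\big(1-2\sigma_1+\psi(\sigma_2),\ 1-2\sigma_1\big)+O(\nu+t/\nu)+O_*(\mu),\tag{12}$$

where

$$\psi(\sigma)=\frac{16}{3\beta}\,(-\beta/4,1,0)^\top\Big[\Phi\big((1-\sigma)e_0+\sigma e_2\big)-\tfrac12\Phi(e_2)\Big].$$

This function is continuous and is bounded by an absolute constant $\Psi$. It satisfies $\psi(0)=-2$ and $\psi(1)=2$.

Take $\kappa$ from Lemma A.4. Choose $\nu$, then $t$, then $\mu$, so that the error in equation 12 is at most $\kappa/2$. By equation 10, we may also require the right side of equation 11 to have a positive inner product with each $b_i-a_\star$. The data set is now fixed.

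Choose $D\ge\max\{\eta_{\max},\|z\|D_N\}$ so large that replacing each $\sigma_i$ by its limit where $|z^i|\ge D$ changes equation 12 by at most $\kappa/2$.

*Step 4: entering and following the spiral.* Choose $G$ such that $\|p(x)-a_\star\|\le\mu^2$ whenever $m(x)\ge0$ and all three gaps $(b_i-a_\star)^\top x$ are at least $G$. Suppose that $\tau$ is $\varepsilon$-settled and

$$|z(x_\tau)|_\diamond\ge D/\kappa,\qquad(b_i-a_\star)^\top x_\tau\ge G+D_N\|b_i-a_\star\|\quad(i=0,1,2).\tag{13}$$

Work on the event of Proposition A.1. There $m(x_k)\ge0$, because $F_k\le M^{-1}\log2$. While the gaps are at least $G$, equation 11 holds, so each $P_kp_k$ increases them. By equation 3 and induction, they remain at least $G$ forever. Equation 3 and $F_n\to0$ also give $\sum_k\alpha_k=\infty$.

Lemma A.4 therefore applies to $z(x_k)$ for $k\ge\tau$, with $u_k=z(P_kp_k)$. Moreover, $\|x_n\|\le\|x_\tau\|+D_N+4R\sum_{\tau\le k<n}\alpha_k$. Thus $n_1^\top x_n/\|x_n\|$ has a positive upper limit and a negative lower limit. This happens with conditional probability at least $1-D_N\varepsilon$.

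It remains to reach equation 13. Repeat the batch consisting of $a_\star$ and $B-1$ copies of $b_0$. By equation 10, its SVM is $a_\star/\|a_\star\|^2$, which separates all the data. By Remark A.1, $x_k/\log k$ tends to this vector along the repeated run. The gaps tend to infinity by equation 10. So does $|z(x_k)|_\diamond$, because $n_2^\top a_\star=3/4+O(\mu)$.

A finite prefix therefore reaches a time that satisfies equation 13 and is $\varepsilon$-settled with $D_N\varepsilon<1$. That prefix has positive probability from any $x_0$. Finally, if $x_0=\lambda a_\star$ with $\lambda\to\infty$, we may take $\tau=1$ and $\varepsilon\to0$, so the probability tends to one. □
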